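\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{Smoothed DTR Bandit: Polylogarithmic Regret\\
over Many Stages with Linear $Q$-Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard model for a dynamic treatment regime (DTR) takes the optimal
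$Q$-functions to be linear and leaves the evolution of the patient's covariates
unspecified. With two stages, this model can be learned online with logarithmic
regret under margin and diversity conditions on the unknown optimal regime. With
many stages, it can require exponentially many patients. We show that the
favorable behavior is the typical one. Fix any covariate dynamics and any
coefficients, and perturb the main effect of each treatment at each stage once, by
a random amount of order $\sigma$. With high probability, an efficient algorithm
then has regret $\mathrm{poly}(d,K,M,1/\sigma,1/\lambda)\log^2T$ over $T$ patients.
Here $d$, $K$ and $M$ count features, treatments and stages, and $\lambda$ is the
smallest nonzero eigenvalue of the design matrices of a uniformly randomized trial.
We assume no gap, margin, diversity under the optimal regime, Bellman completeness
or low-rank structure. The order $\log^2T$ is optimal. Without the perturbation, no
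algorithm has such a guarantee, even when $1/\lambda$ is polynomial.
\end{abstract}

\section{Introduction}

Chronic conditions are treated in steps, and each step is chosen in light of the
response to the earlier ones. A rule for making these choices is called a dynamic
treatment regime \citep[DTR;][]{murphy2003}. The usual way to find a good one is to
run a sequential multiple assignment randomized trial (SMART) and then fit a linear
model to the optimal $Q$-function of each stage. \citet{hu2020} proposed to learn
the regime while treating, and called this the DTR bandit problem. For two stages
they obtained regret $O(\log T)$ over $T$ units.

Two obstacles stand between that result and a general case for adaptive trials.
The first is its hypotheses. A \emph{margin} condition asks that few units be
nearly indifferent between treatments. A \emph{diversity} condition asks that the
units for whom a treatment is clearly best have features spanning every direction.
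Both concern the optimal regime, which is unknown when the trial is designed. The
second obstacle is the number of stages. With $M$ stages and $K$ treatments there
are $K^M$ sequences to explore, and each backward regression can multiply the error
of the previous one. This is more than a weakness of one analysis: linearity of the
optimal $Q$-functions does not prevent exponential sample complexity
\citep{weisz2021,weisz2022}.

In this paper we show that both obstacles come from exceptional values of the
coefficients. We use smoothed analysis \citep{spielman2004}. An adversary chooses
the covariate dynamics and the coefficients of the $Q$-functions. Then the $KM$
treatment main effects are slightly perturbed, once, before the trial begins. Our
main result (Theorem~\ref{thm:main}) is that, with high probability, a short pilot
followed by greedy $Q$-learning has regret of order $\log^2T$, with a coefficient
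that is polynomial in all problem parameters, including $M$. The dynamics enter only
through the conditioning of the ordinary SMART design matrices, which involves
neither the outcomes nor the optimal regime.

Two lower bounds complete the picture. The order $\log^2T$ cannot be improved
(Theorem~\ref{thm:log}). And if the perturbation is removed while everything else
is kept, regret can be linear for exponentially many rounds
(Proposition~\ref{prop:worst}). A small perturbation therefore takes this model
from exponential hardness to the best possible rate in $T$.

\subsection{Related Literature}

\paragraph{Dynamic Treatment Regimes.}
\citet{murphy2003} and \citet{robins2004} parametrize a multi-stage problem by its
treatment effects under optimal future treatment, separately from the law of the
covariates. Our perturbation is defined in such coordinates. The finite-sample
bounds for $Q$-learning in \citet{murphy2005} grow exponentially with the number of
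stages. The closest work to ours is \citet{hu2020}. From it we take the problem and
the use of a coarse estimator to screen arms for a fine one, a device that goes back
to \citet{goldenshluger2013} and \citet{bastani2020}.

\paragraph{Efficient Reinforcement Learning (RL).}
Logarithmic or bounded regret is known for linear Markov decision processes
\citep[MDPs;][]{jin2020} with a positive minimum gap
\citep{he2021,papini2021,zhang2026}, and under stability conditions on the Bellman
operator \citep{duan2024}. When only the optimal $Q$-functions are linear, there are
exponential lower bounds with a simulator \citep{weisz2021,weisz2022}, and online
even with a constant gap \citep{wang2021gap}; see \citet{kane2023} for computational
hardness. Errors can also be amplified exponentially in offline problems with
well-conditioned designs \citep{wang2021offline}. A gap restores polynomial sample
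complexity when combined with a simulator \citep{du2020} or with hypercontractive
features \citep{wang2021gap}. Our pilot uses the backward rollout regression of
these positive results, which is related to \citet{bagnell2003}. That part of our
analysis replaces their gap with a margin supplied by the perturbation. The larger
task is to continue from the pilot to polylogarithmic regret without losing a factor
at each stage.

\paragraph{Contextual Bandits and Smoothed Analysis.}
Greedy algorithms succeed when the covariates of every unit are diverse or freshly
perturbed \citep{kannan2018,bastani2021,civitavecchia2025}. We do not perturb the
covariates. For smooth priors on the arm means, \citet{lai1987} showed that Bayes
regret has order $\log^2T$, and \citet{atsidakou2023} gave finite-time bounds,
including for linear bandits with a fixed finite action set. That random weights
make near-ties unlikely is the principle of the isolation lemma
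\citep{mulmuley1987,beier2006}. It gives us margin conditions. The additional
observation here is that the same randomness gives a relative form of diversity
along whole treatment paths, and that this form is accurate enough to stop error
amplification.

\subsection{Organization}
Section~\ref{sec:problem} defines the model and the perturbation,
Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:theory} states the
results. Section~\ref{sec:conc} lists what remains open.
Appendix~\ref{app:outline} derives the upper bound from four propositions, and
Appendix~\ref{app:proofs} proves these propositions and the lower bounds.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\norm{\cdot}$ for the Euclidean or spectral norm,
$\norm{v}_A^2=v^\top Av$, and $\preceq$ for the positive semidefinite order.
Logarithms are natural unless a base is shown. The symbols $C$ and $c_0$ denote
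positive absolute constants.

\section{The Smoothed DTR Bandit Problem}\label{sec:problem}

\subsection{Problem Setup}
Units $t=1,\dots,T$ arrive in sequence, and each passes through $M$ stages with
$K\ge2$ arms per stage. The initial history $H_{t,1}$ is drawn independently from a
fixed law. At stage $m$ the decision maker sees $H_{t,m}$, pulls $A_{t,m}\in[K]$,
and observes a reward $Y_{t,m}$ and the next history $H_{t,m+1}$. Given everything
observed so far, the law of this pair depends only on $(m,H_{t,m},A_{t,m})$.
Histories lie in arbitrary standard Borel spaces and may record all earlier
covariates and arms. The outcome of the unit is $\sum_mY_{t,m}$. We drop $t$ when
discussing a single unit.

Known maps $\phi_m(h,a)\in\R^d$ with $\norm{\phi_m}\le1$ supply the features. By the
\emph{dynamics} we mean the initial law, the transition kernels of the histories,
and these maps. The initial law and the kernels are unknown and unrestricted.

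\subsection{$Q$-Functions and Regret}
Set $V_{M+1}=0$ and define, backward in $m$,
\[
Q_m(h,a)=\E[Y_m+V_{m+1}(H_{m+1})\mid H_m=h,A_m=a],\qquad V_m(h)=\max_aQ_m(h,a).
\]
The \emph{gap} and the \emph{advantage} of an arm are
\[
g_m(h,a)=V_m(h)-Q_m(h,a),\qquad
\Gamma_m(h,a)=Q_m(h,a)-\max_{a'\ne a}Q_m(h,a'),
\]
so that $g_m=\max\{0,-\Gamma_m\}$. With residuals
$\xi_m=Y_m+V_{m+1}(H_{m+1})-Q_m(H_m,A_m)$, telescoping gives
\begin{equation}\label{eq:telescope}
\sum_{j\ge m}Y_j=Q_m(H_m,A_m)+\sum_{j\ge m}\xi_j-\sum_{j>m}g_j(H_j,A_j).
\end{equation}
We measure performance by
\[
\Reg_T=\sum_{t=1}^T\sum_{m=1}^Mg_m(H_{t,m},A_{t,m}),\qquad R_T=\E\,\Reg_T .
\]
By \eqref{eq:telescope}, $R_T$ is the expected total outcome lost relative to the
optimal regime. This is the regret of \citet{hu2020}.

\subsection{Assumptions}

\paragraph{Linear $Q$-Functions.}
\begin{assumption}\label{as:linear}
For each $m$, $Q_m(h,a)=\beta_m^\top\phi_m(h,a)$ with $\norm{\beta_m}\le1$, and
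$\E[e^{s\xi_m}\mid H_m,A_m]\le e^{s^2/2}$ for all $s\in\R$.
\end{assumption}
The constants are a choice of units, and they imply $g_m\le2$. Separate
coefficients for each arm correspond to $\phi_m(h,a)=e_a\otimes\psi_m(h)$, where
$e_a$ is a standard basis vector.

The dynamics and the coefficients can be chosen freely. Once they are fixed, the
Bellman equation determines the mean rewards:
\begin{equation}\label{eq:reward}
\E[Y_m\mid h,a]=\beta_m^\top\phi_m(h,a)
-\E\Big[\max_{a'}\beta_{m+1}^\top\phi_{m+1}(H_{m+1},a')\,\Big|\,h,a\Big],
\end{equation}
where the last term is absent for $m=M$. Conversely, for any dynamics and any
coefficients of norm at most one, rewards equal to these means satisfy
Assumption~\ref{as:linear}, by Hoeffding's lemma.

\paragraph{Smooth Main Effects.}
\begin{assumption}\label{as:smooth}
The model contains treatment main effects: there are vectors $u_{m,a}$ with
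$u_{m,a}^\top\phi_m(h,a')=\ind\{a'=a\}$. The dynamics and base coefficients
$\beta^\circ_m$ are fixed, and
\[
\beta_m=\beta_m^\circ+\sum_{a\in[K]}c_{m,a}u_{m,a},
\]
where the \emph{offsets} $c=(c_{m,a})$ are independent and have densities bounded
by $1/\sigma$, for some $\sigma\in(0,1]$.
\end{assumption}
Thus $c_{m,a}$ is added to $Q_m(\cdot,a)$. The offsets are drawn once and are not
revealed. For example, they may be uniform on $[0,\sigma]$. In that case
\eqref{eq:reward} shows that every mean reward moves by at most $\sigma$. We perturb
the coefficients, and let the rewards follow, because this keeps the instance inside
the model. Adding constants directly to the rewards would generally destroy the
linearity of the earlier $Q$-functions.

\paragraph{The SMART Design Matrices.}
Let $G_m=\E[\phi_m(H_m,A_m)\phi_m(H_m,A_m)^\top]$ when all arms are assigned
uniformly at random. Let $\lambda\in(0,1]$ be a lower bound on the \emph{nonzero}
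eigenvalues of $G_1,\dots,G_M$. Such a number exists for any dynamics, and it does
not depend on $\beta$. It says nothing about the design matrices under the optimal
regime. Those may be singular or arbitrarily ill-conditioned, and some arms may
never be optimal.

\section{Algorithm}\label{sec:alg}
The algorithm has an accuracy parameter $\Delta$ and a pilot size $q$. It explores
only during the first $Mq$ rounds.

\subsection{Pilot Estimators and Epoch Estimators}
The pilot visits the stages in the order $m=M,\dots,1$ and spends $q$ units on each.
A unit spent on stage $m$ receives uniformly random arms at stages $1,\dots,m$. At
each stage $j>m$ it receives an arm maximizing $\tilde\beta_j^\top\phi_j(H_j,a)$. We
let $\tilde\beta_m$ be the minimum-norm least squares coefficient of
$\sum_{j\ge m}Y_j$ on $\phi_m(H_m,A_m)$ among these $q$ units. The pilot fixes the
\emph{candidate sets}
\begin{equation}\label{eq:cand}
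\cK_m(h)=\Big\{a:\ \tilde\beta_m^\top\phi_m(h,a)\ge
\max_{a'}\tilde\beta_m^\top\phi_m(h,a')-\Delta/2\Big\}.
\end{equation}

The remaining rounds are divided into epochs $k=0,1,\dots$ of $2^k$ units. After
each epoch we run $Q$-learning on its units, with shrinkage toward the pilot. Write
$\phi_{i,m}=\phi_m(H_{i,m},A_{i,m})$ and $\rho=\Delta^{-2}$. For $m=M,\dots,1$, set
\begin{equation}\label{eq:fit}
\begin{gathered}
\hat Y_{i,m}=Y_{i,m}+\max_{a\in\cK_{m+1}(H_{i,m+1})}
\hat\beta_{m+1}^\top\phi_{m+1}(H_{i,m+1},a),\\
\Lambda_m=\rho I+\sum_i\phi_{i,m}\phi_{i,m}^\top,\qquad
\hat\beta_m=\Lambda_m^{-1}\Big(\rho\tilde\beta_m+\sum_i\phi_{i,m}\hat Y_{i,m}\Big),
\end{gathered}
\end{equation}
where $i$ ranges over the epoch and $\hat Y_{i,M}=Y_{i,M}$.

\subsection{Running the Algorithm}
Algorithm~\ref{alg} collects the steps. Ties are broken by the smallest index, and
the algorithm stops after $T$ units. Its only computations are least squares fits
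and maxima over $K$ arms, so it takes $T\cdot\mathrm{poly}(d,K,M)$ arithmetic
operations.

\begin{algorithm}[ht]
\caption{\textsc{PilotThenGreedy}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\Delta,q$.
\FOR{$m=M,\dots,1$}
\STATE treat $q$ units at random through stage $m$ and greedily with respect to
$\tilde\beta$ afterwards
\STATE regress their rewards from stage $m$ onward on $\phi_m$ to obtain
$\tilde\beta_m$
\ENDFOR
\STATE form the candidate sets \eqref{eq:cand} and set $\hat\beta=\tilde\beta$
\FOR{$k=0,1,\dots$}
\STATE treat $2^k$ units, pulling
$\arg\max_{a\in\cK_m(H_m)}\hat\beta_m^\top\phi_m(H_m,a)$ at each stage $m$
\STATE recompute $\hat\beta$ from these units by \eqref{eq:fit}
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Explaining the Algorithm}
Errors are kept from compounding in a different way in each phase. In the pilot,
suppose the later stages are known to accuracy $\Delta$. A later mistake then costs
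$O(\Delta)$, and it can happen only at a near-tie, which for typical offsets has
probability proportional to $\Delta$. The bias passed to stage $m$ is of order
$\Delta^2$. For $\Delta$ inverse polynomially small, it remains below $\Delta$ even
after division by $\lambda$.

This argument cannot be continued to accuracy $T^{-1/2}$, since each randomized unit
may cost a constant amount of regret. After the pilot we learn only from units who
receive nearly optimal treatment. Compare two design matrices. The first sums over
all paths whose arms are nearly optimal, and so covers every prediction we need. The
second sums over the paths whose arms are all clearly optimal, and so describes data
we are sure to collect. We show that for typical offsets these matrices almost agree
\emph{in relative terms}, however ill-conditioned they are.

The reason is monotonicity. Raising $c_{j,a}$ adds paths that use arm $a$ at stage
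$j$, and it changes no advantage at another stage. The log-determinant of the
regularized design matrix of these paths can therefore only increase. Its whole
range is at most $d\log(2TK^M)$, so it is nearly flat around most values of
$c_{j,a}$. Applying this to each pair $(j,a)$ controls all $K^M$ sequences with $KM$
comparisons. $Q$-learning then behaves as if it were on-policy, where regression does
not expand errors \citep[cf.][]{tsitsiklis1997}.

\section{Theoretical Guarantees}\label{sec:theory}
Fix $T\ge2$, $\delta\in(0,1)$ and $\zeta\in[1/T,1/2]$, and set
\begin{equation}\label{eq:tuning}
L=\log(2TK^M),\quad \iota=\log\frac{8dM}{\zeta},\quad
\Delta=\frac{\delta\sigma\lambda}{48KM^3dL},\quad
q=\Big\lceil\frac{256\,dM\iota}{\lambda\Delta^2}\Big\rceil .
\end{equation}
Note that $L=\log(2T)+M\log K$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:smooth}, for any dynamics and any base coefficients, the
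following holds with probability at least $1-\delta$ over the offsets. On every
instance with these dynamics that satisfies Assumption~\ref{as:linear} with the
perturbed coefficients, Algorithm~\ref{alg} with the tuning \eqref{eq:tuning}
satisfies
\[
\pr(\Reg_T\le B_T)\ge1-\zeta-\delta
\qquad\text{and}\qquad R_T\le B_T+2MT\zeta,
\]
where
\[
B_T=C\,\frac{K^2M^9d^3\,\iota}{\delta^2\sigma^2\lambda^3}\;L^2 .
\]
\end{theorem}

At any fixed confidence level, the regret is thus
$\mathrm{poly}(d,K,M,1/\sigma,1/\lambda)\log^2T$. Taking $\zeta=1/T$ bounds the
expected regret, given the offsets, by a polynomial times $\log^3T$. A bound
polynomial in $1/\sigma$ and $1/\delta$ is the usual meaning of polynomial smoothed
complexity \citep{beier2006}. We have not optimized the exponents. They come mainly
from the pilot: on the event that the estimators concentrate, all later rounds
together contribute only $O(KM^3d^2L^2/(\sigma\delta))$ in expectation.

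The second logarithm is necessary for a bound that is uniform over the dynamics,
already with one stage.

\begin{theorem}\label{thm:log}
For every sufficiently large $T$ there is a family of instances satisfying
Assumptions~\ref{as:linear} and~\ref{as:smooth}, with $M=1$, $K=2$, $d=3$,
$\sigma=1/8$ and $\lambda=1/32$, on which every algorithm has
$\pr(\Reg_T\ge c_0\log^2T)\ge1/16$. The probability is over the offsets and the
trial.
\end{theorem}

This matches Theorem~\ref{thm:main} with, say, $\delta=\zeta=1/50$. It does not
follow from the bound of \citet{lai1987}, which concerns an expectation dominated by
near-ties of small prior probability.

Finally, the perturbation cannot be omitted. The next statement is a consequence of
the lower bound of \citet{weisz2022}. We include it to confirm that a
well-conditioned SMART does not by itself make the problem easy.

\begin{proposition}\label{prop:worst}
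Let $k$ be sufficiently large, $K=k$, $M=k^2$ and $d=k^4+k+1$. For every algorithm
and every $T\le2^{c_0k}$ there is an instance satisfying Assumption~\ref{as:linear},
with main effects in the model and $\lambda=1/(4k^7)$, on which $R_T\ge c_0T/k^4$.
\end{proposition}

\section{Conclusions and Future Directions}\label{sec:conc}
For typical coefficients, the linear $Q$ model supports adaptive trials with many
stages and polylogarithmic regret. What is needed from the covariates is the same
conditioning that one needs to fit the model to a SMART. No condition on the optimal
regime has to be assumed.

Several questions remain. We do not know whether the dependence on $1/\lambda$ can be
removed while keeping a polynomial dependence on $K$ and $M$. Our bound on expected
regret is one logarithm above Theorem~\ref{thm:log}, and it excludes offsets of
probability $\delta$; we do not prove a polylogarithmic bound on the average over all
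offsets. The tuning uses lower bounds on $\sigma$ and $\lambda$, and the prescribed
pilot is far too large for practice. A pilot that stops when the two empirical design
matrices agree would be a natural next step.

\newpage
\appendix
\begin{center}\LARGE\bf Appendices\end{center}

\section{Regret Upper Bound Analysis}\label{app:outline}
We first define a set of regular offsets and show that it has high probability. This
step does not involve the algorithm. We then analyze the algorithm for a fixed
regular offset. Throughout, the tuning is \eqref{eq:tuning}, and $\E_c$ denotes
expectation over the offsets.

\subsection{Regular Offsets}
A \emph{path} of length $m$ is a sequence $\omega=(H_1,a_1,\dots,H_m,a_m)$. On a
path we abbreviate $\phi_j=\phi_j(H_j,a_j)$ and $\Gamma_j=\Gamma_j(H_j,a_j)$. Let
$\mu_m$ be $K^m$ times the law of the path under uniform randomization. It does not
depend on $c$. Under any regime $\pi$, the law of the path has density
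\begin{equation}\label{eq:density}
\prod_{j\le m}\pi_j(a_j\mid H_j)\le1
\end{equation}
with respect to $\mu_m$. We use the following fact repeatedly.
\begin{quote}
$(\ast)$\quad $\Gamma_j(h,a)-c_{j,a}$ does not depend on $c_{j,a}$, and neither does
$\Gamma_i$ for any $i\ne j$.
\end{quote}

\paragraph{Near-ties in the pilot.}
Let $\pr^{(m)}$ be the law of a unit who is randomized through stage $m$ and
afterwards receives the optimal arm of smallest index. Define
\[
p_m=\sum_{j>m}\sum_{a\in[K]}\pr^{(m)}\big(|\Gamma_j(H_j,a)|\le\Delta/2\big).
\]

\paragraph{Relative diversity.}
The design matrices of the nearly optimal and of the clearly optimal paths are
\[
\Sigma_m^+=\frac IT+\int\phi_m\phi_m^\top\,
\ind\{\min_{j\le m}\Gamma_j\ge-\Delta\}\,d\mu_m,\qquad
\Sigma_m^-=\frac IT+\int\phi_m\phi_m^\top\,
\ind\{\min_{j\le m}\Gamma_j\ge2\Delta\}\,d\mu_m .
\]
Let $x_m=\log\det\Sigma_m^+-\log\det\Sigma_m^-$. The eigenvalues of
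$(\Sigma_m^-)^{-1}\Sigma_m^+$ are at least one and have product $e^{x_m}$, so
\begin{equation}\label{eq:relative}
\Sigma_m^+\preceq e^{x_m}\Sigma_m^- .
\end{equation}

\paragraph{A margin weighted by leverage.}
Let $\nu_{m,a}$ be the restriction of $\mu_m$ to the paths with $a_m=a$ and
$\Gamma_j\ge-\Delta$ for all $j<m$. For such a path $\omega$, define
$\ell(\omega)\ge0$ by
\[
\ell(\omega)^2=\phi_m(\omega)^\top
\Big(\frac IT+\int\phi_m\phi_m^\top\,\ind\{\Gamma_m\ge\Gamma_m(\omega)\}\,
d\nu_{m,a}\Big)^{-1}\phi_m(\omega).
\]
This is the leverage of $\omega$ among the paths on which arm $a$ has at least as
large an advantage. It is an online leverage score in the sense of
\citet{cohen2016}, with time replaced by the advantage. The ordering of the paths
does not depend on $c_{m,a}$, so neither does $\ell$. With
$\varepsilon_k=13M\sqrt{d/2^k}$, set
\[
F_m(\varepsilon)=\sum_{a}\int2\varepsilon\ell\;
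\ind\{|\Gamma_m|\le2\varepsilon\ell\}\,d\nu_{m,a},\qquad
\Psi=\sum_{k=0}^{\lfloor\log_2T\rfloor}2^k\sum_{m=1}^M\sum_{r\ge0}
16^{-r}F_m(2^r\varepsilon_k).
\]
Each $F_m$ is nondecreasing.

\begin{definition}\label{def:regular}
The offset $c$ is \emph{regular} if
\[
\text{(i) }\max_mp_m\le\frac{\lambda}{16M},\qquad
\text{(ii) }\sum_mx_m\le1,\qquad
\text{(iii) }\Psi\le\frac{10^4KM^3d^2L^2}{\sigma\delta}.
\]
\end{definition}

\begin{proposition}\label{prop:regular}
Under Assumption~\ref{as:smooth}, $c$ is regular with probability at least
$1-\delta$.
\end{proposition}

\subsection{Concentration of the Pilot Estimators}
For the rest of this appendix, fix a regular $c$ and an instance satisfying
Assumption~\ref{as:linear}. We have $\phi_m\in\mathrm{range}(G_m)$ for
$\mu_m$-almost every path. By \eqref{eq:density}, under any regime the features of
all arms at the history reached lie in this range almost surely. We may therefore
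replace $\beta_m$ by its projection on $\mathrm{range}(G_m)$, and we ignore the null
set of histories where this changes $Q_m$. Let
\[
\mathcal G=\big\{\norm{\tilde\beta_m-\beta_m}\le\Delta/4\text{ for all }m\big\}.
\]

\begin{proposition}\label{prop:pilot}
$\pr(\mathcal G)\ge1-\zeta/2$.
\end{proposition}

On $\mathcal G$ every pilot prediction has error at most $\Delta/4$. Hence
\begin{equation}\label{eq:screen}
\cK_m(h)\text{ contains every optimal arm, and only arms with }
\Gamma_m(h,a)\ge-\Delta .
\end{equation}
In particular, $\cK_m(h)=\{a\}$ whenever $\Gamma_m(h,a)\ge2\Delta$.

\subsection{Concentration of the Epoch Estimators}
The next proposition says that the errors of the $M$ regressions add up, with a
total amplification bounded by an absolute constant.

\begin{proposition}\label{prop:epoch}
Consider an epoch $k$ that is completed by round $T$. Condition on all data before
it, and suppose $\mathcal G$ holds. There are an event $\mathcal M_k$ of probability
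at least $1-1/(2T^2)$ and a random variable $\hat\varepsilon_k\ge0$ with
$\E\hat\varepsilon_k^4\le\varepsilon_k^4$, both determined by the end of the epoch,
such that on $\mathcal M_k$ the estimators \eqref{eq:fit} satisfy
\[
\norm{\hat\beta_m-\beta_m}_{\Sigma_m^+}\le\hat\varepsilon_k\qquad\text{for all }m.
\]
\end{proposition}

\subsection{Regret Upper Bound}

\begin{proposition}\label{prop:step}
Suppose $\mathcal G$ holds and $\norm{\hat\beta_m-\beta_m}_{\Sigma_m^+}\le
\varepsilon$ for all $m$. A new unit treated greedily with respect to $\hat\beta$
within the candidate sets has expected regret at most $\sum_mF_m(\varepsilon)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:regular} it suffices to consider a regular $c$. Each unit
has regret at most $2M$. The pilot and epoch $0$ therefore cost at most
\[
2M(Mq+1)\le C\frac{dM^3\iota}{\lambda\Delta^2}\le B_T/2,
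\]
provided the constant in $B_T$ is large enough. This settles the case $T\le Mq+1$.

Otherwise, let $\Reg'$ be the regret of the remaining rounds. Let $\mathcal E$ be
the intersection of $\mathcal G$ with the events $\mathcal M_k$ of all completed
epochs. Then $\pr(\mathcal E^c)\le\zeta/2+1/(2T)\le\zeta$. Markov's inequality gives
$\pr(\hat\varepsilon_k>2^{r-1}\varepsilon_k)\le16^{1-r}$ for $r\ge1$, conditionally
on the data before epoch $k$. Since $F_m$ is nondecreasing,
\[
\E F_m(\hat\varepsilon_k)\le16\sum_{r\ge0}16^{-r}F_m(2^r\varepsilon_k).
\]
Epoch $k+1$ has at most $2^{k+1}$ units. We bound $\ind(\mathcal E)$ by
$\ind(\mathcal G\cap\mathcal M_k)$ for these units, apply
Propositions~\ref{prop:epoch} and~\ref{prop:step}, and sum over $k$. This gives
$\E[\Reg'\,\ind(\mathcal E)]\le32\Psi$. By Definition~\ref{def:regular}(iii),
$32\Psi\le\delta B_T/2$ for a large enough constant. Markov's inequality yields the
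first claim. The second follows from $\Reg_T\le2MT$ on $\mathcal E^c$.
\end{proof}

\section{Omitted Proofs}\label{app:proofs}
We use the matrix Chernoff inequality \citep[Theorem 5.1.1]{tropp2015} in the
following form. Let $S$ be a sum of independent positive semidefinite matrices of
dimension at most $d$, each of norm at most $R$. Let $s_-$ and $s_+$ be the smallest
and largest eigenvalues of $\E S$. For $x\in(0,1)$,
\begin{equation}\label{eq:chernoff}
\pr\big(\lambda_{\min}(S)\le(1-x)s_-\big)\le de^{-x^2s_-/(2R)},\quad
\pr\big(\lambda_{\max}(S)\ge(1+x)s_+\big)\le de^{-x^2s_+/(3R)}.
\end{equation}

\subsection{Proofs for Regular Offsets}
The second part of the next lemma is a continuous version of the elliptical
potential lemma \citep[e.g.,][]{abbasi2011}.

\begin{lemma}\label{lem:logdet}
Let $\nu$ be a measure of mass at most $K^M$, let $\phi$ be a measurable map into
the unit ball of $\R^d$, and let $\gamma$ be a real measurable function. Put
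$S(z)=I/T+\int\phi\phi^\top\ind\{\gamma\ge z\}\,d\nu$ and $\Phi(z)=\log\det S(z)$.
Then, for $z_1<z_2$,
\[
\text{(a) }\int_\R\big(\Phi(z_1-y)-\Phi(z_2-y)\big)\,dy\le(z_2-z_1)\,dL,\qquad
\text{(b) }\int\phi^\top S(\gamma)^{-1}\phi\,d\nu\le dL.
\]
\end{lemma}
\begin{proof}
The function $\Phi$ is nonincreasing, and
$\Phi(-\infty)-\Phi(\infty)\le d\log(1+TK^M)\le dL$. By Fubini's theorem applied to
the measure $-d\Phi$, the integral in (a) equals
$(z_2-z_1)(\Phi(-\infty)-\Phi(\infty))$.

For (b), let $\gamma_r=2^{-r}\lfloor2^r\gamma\rfloor$ and $w_i=i2^{-r}$. If
$A\succeq B\succ0$, then $\tr(A^{-1}(A-B))\le\log\det A-\log\det B$, because
$1-x\le-\log x$. Hence
\[
\int\phi^\top S(\gamma_r)^{-1}\phi\,d\nu
=\sum_{i\in\mathbb Z}\tr\big(S(w_i)^{-1}(S(w_i)-S(w_{i+1}))\big)
\le\sum_{i\in\mathbb Z}\big(\Phi(w_i)-\Phi(w_{i+1})\big)\le dL.
\]
As $r\to\infty$, $\gamma_r$ increases to $\gamma$. Since $S$ is left-continuous,
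Fatou's lemma gives (b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:regular}]
\emph{Step I. Controlling $p_m$.}
Under $\pr^{(m)}$, the law of $H_j$ depends only on the offsets of earlier stages.
Integrating over $c_{j,a}$ first and using $(\ast)$, each term of $p_m$ has
expectation at most $\Delta/\sigma$. By Markov's inequality and a union bound over
$m$, condition (i) fails with probability at most
$16KM^3\Delta/(\sigma\lambda)\le\delta/3$.

\emph{Step II. Controlling $x_m$.}
Fix $m$. For an array of thresholds $\theta=(\theta_{j,a})_{j\le m,\,a\le K}$, let
\[
\Sigma(\theta)=\frac IT+\int\phi_m\phi_m^\top\,
\ind\{\Gamma_j\ge\theta_{j,a_j}\text{ for all }j\le m\}\,d\mu_m .
\]
Start with all thresholds at $2\Delta$ and lower them to $-\Delta$ one at a time, in
a fixed order. This leads from $\Sigma_m^-$ to $\Sigma_m^+$ in $Km$ steps.

Consider the step that lowers $\theta_{j,a}$. Condition on all offsets other than
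$y=c_{j,a}$. Let $\nu$ be the restriction of $\mu_m$ to the paths with $a_j=a$ and
$\Gamma_i\ge\theta_{i,a_i}$ for all $i\ne j$, and let $\gamma=\Gamma_j-y$ on these
paths. By $(\ast)$, neither $\nu$ nor $\gamma$ depends on $y$. Define $S$ and $\Phi$
as in Lemma~\ref{lem:logdet}, with $\phi=\phi_m$.

The step changes $\Sigma(\theta)$ from $S(2\Delta-y)+W$ to $S(-\Delta-y)+W$. Here
$W\succeq0$ is the contribution of the paths with $a_j\ne a$, and it may depend on
$y$. Write $D=S(-\Delta-y)-S(2\Delta-y)\succeq0$. The log-determinant increases by
\begin{align*}
\log\det\big(I+D^{1/2}(S(2\Delta-y)+W)^{-1}D^{1/2}\big)
&\le\log\det\big(I+D^{1/2}S(2\Delta-y)^{-1}D^{1/2}\big)\\
&=\Phi(-\Delta-y)-\Phi(2\Delta-y).
\end{align*}
By Lemma~\ref{lem:logdet}(a), the expectation over $y$ is at most
$3\Delta dL/\sigma$. Summing over the steps and over $m$,
\[
\E_c\sum_mx_m\le3KM^2dL\Delta/\sigma\le\delta/16 .
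\]
So condition (ii) fails with probability at most $\delta/16$.

\emph{Step III. Controlling $\Psi$.}
Fix $(m,a)$ and condition on all offsets other than $c_{m,a}$. By $(\ast)$ this fixes
$\nu_{m,a}$, $\gamma=\Gamma_m-c_{m,a}$ and $\ell$. For each path, the event
$|\gamma+c_{m,a}|\le2\varepsilon\ell$ has probability at most
$4\varepsilon\ell/\sigma$. Lemma~\ref{lem:logdet}(b) gives
$\int\ell^2\,d\nu_{m,a}\le dL$. Therefore
$\E_cF_m(\varepsilon)\le8KdL\varepsilon^2/\sigma$, and
\[
\E_c\Psi\le\log_2(2T)\cdot M\cdot\frac43\cdot\frac{8KdL}{\sigma}\cdot169M^2d
\le\frac{3000KM^3d^2L^2}{\sigma}.
\]
Condition (iii) fails with probability at most $0.3\delta$. The three failure
probabilities sum to less than $\delta$.
\end{proof}

\subsection{Proofs for Regret Upper Bound}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Fix $m$ and condition on the pilot data for the stages $j>m$. Suppose that
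$\norm{\tilde\beta_j-\beta_j}\le\Delta/4$ for all these stages. It suffices to show
that the same bound holds at stage $m$ with probability at least $1-\zeta/(2M)$.

The $q$ units spent on stage $m$ are conditionally i.i.d. Let $X$ be the matrix with
rows $\phi_{i,m}^\top$, and let $\Pi$ be the orthogonal projection on its column
space. By \eqref{eq:telescope}, the vector of responses is $X\beta_m+\Xi-b$, where
\[
\Xi_i=\sum_{j\ge m}\xi_{i,j},\qquad b_i=\sum_{j>m}g_j(H_{i,j},A_{i,j}).
\]

\emph{Design.} By \eqref{eq:chernoff}, applied on $\mathrm{range}(G_m)$, the
eigenvalues of $X^\top X$ on this range are at least $q\lambda/2$, except with
probability $de^{-q\lambda/8}\le\zeta/(8M)$.

\emph{Noise.} Given the paths through stage $m$, the $\Xi_i$ are independent, and
iterated conditioning gives $\E e^{s\Xi_i}\le e^{Ms^2/2}$. Each coordinate of
$\Pi\Xi$ in an orthonormal basis of the column space satisfies the same bound. Hence
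$\norm{\Pi\Xi}^2\le2dM\iota$, except with probability $2de^{-\iota}=\zeta/(4M)$.

\emph{Bias.} Call a unit flagged if $|\Gamma_j(H_j,a)|\le\Delta/2$ for some $j>m$ and
some $a$. At each stage $j>m$ the arm pulled has gap at most $\Delta/2$. Before the
first flagged stage, it is therefore the unique optimal arm. It follows that a unit
is flagged with probability at most $p_m\le\lambda/(16M)$, and that
$0\le b_i\le(M\Delta/2)\,\ind\{i\text{ is flagged}\}$. By the scalar Chernoff bound,
at most $q\lambda/(8M)$ units are flagged, except with probability
$e^{-q\lambda/(48M)}\le\zeta/(8M)$.

When none of the three exceptions occurs,
$\tilde\beta_m-\beta_m=(X^\top X)^\dagger X^\top(\Xi-b)$, where $\dagger$ denotes the
pseudoinverse. Thus
\[
\norm{\tilde\beta_m-\beta_m}
\le\sqrt{\frac{2}{q\lambda}}\,\norm{\Pi\Xi}+\frac{2}{q\lambda}\sum_ib_i
\le\sqrt{\frac{4dM\iota}{q\lambda}}+\frac\Delta8\le\frac\Delta4. \qedhere
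\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:epoch}]
Write $n=2^k\le T$. The regime is fixed during the epoch, so its units are
conditionally i.i.d. Alongside $\Lambda_m$, define the design matrix of all candidate
arms,
\[
\Lambda_m'=\rho I+\sum_i\sum_{a\in\cK_m(H_{i,m})}
\phi_m(H_{i,m},a)\phi_m(H_{i,m},a)^\top .
\]

\emph{Step I. Comparing the design matrices.}
By \eqref{eq:screen}, the density \eqref{eq:density} equals one on paths with all
$\Gamma_j\ge2\Delta$. Also, every path made of candidate arms has all
$\Gamma_j\ge-\Delta$. Together with \eqref{eq:relative} and $\rho\ge1\ge n/T$, this
gives
\[
\E\Lambda_m\succeq(\rho-n/T)I+n\Sigma_m^-,\qquad
\E\Lambda_m'\preceq(\rho-n/T)I+n\Sigma_m^+\preceq e^{x_m}\,\E\Lambda_m .
\]
Let $\mathcal M_k$ be the event that, for all $m$,
\[
\Lambda_m\succeq\Big(1-\frac1{4M}\Big)\E\Lambda_m,\qquad
\Lambda_m'\preceq\Big(1+\frac1{4M}\Big)\E\Lambda_m'.
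\]
To bound its failure probability, split $\rho I$ into deterministic summands of norm
at most one, and conjugate each of the two sums by the inverse square root of its
mean. The summands then have norm at most $K/\rho$. By \eqref{eq:chernoff},
\[
\pr(\mathcal M_k^c)\le2dM\exp\Big(-\frac{\rho}{48KM^2}\Big)\le\frac1{2T^2},
\]
because $\rho/(48KM^2)\ge48dL\ge\log(4dMT^2)$. On $\mathcal M_k$, using $x_m\le1$,
\begin{equation}\label{eq:compare}
\Lambda_m'\preceq e^{x_m+1/M}\Lambda_m,\qquad
\Lambda_m\succeq\frac{3n}{4e}\Sigma_m^+\succeq\frac n4\Sigma_m^+ .
\end{equation}

\emph{Step II. Propagating the error.}
Let $v_m=\hat\beta_m-\beta_m$. We have
$\hat Y_{i,m}=\beta_m^\top\phi_{i,m}+\xi_{i,m}+z_{i,m}$, where $z_{i,M}=0$ and
otherwise
\[
z_{i,m}=\max_{a\in\cK_{m+1}(H_{i,m+1})}\hat\beta_{m+1}^\top\phi_{m+1}(H_{i,m+1},a)
-V_{m+1}(H_{i,m+1}).
\]
The candidate set contains an optimal arm. So $|z_{i,m}|$ is at most the largest
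value of $|v_{m+1}^\top\phi_{m+1}(H_{i,m+1},a)|$ over the candidates, and
$\sum_iz_{i,m}^2\le\norm{v_{m+1}}^2_{\Lambda'_{m+1}}$.

Let $\Pi_m$ be the projection on the column space of the matrix with rows
$\phi_{i,m}^\top$, and let $N_m=\norm{\Pi_m(\xi_{i,m})_i}$. Every $w\in\R^n$ satisfies
$\norm{\sum_i\phi_{i,m}w_i}_{\Lambda_m^{-1}}\le\norm{\Pi_mw}\le\norm w$. Since
\[
\Lambda_mv_m=\rho(\tilde\beta_m-\beta_m)+\sum_i\phi_{i,m}(\xi_{i,m}+z_{i,m})
\]
and $\sqrt\rho\,\norm{\tilde\beta_m-\beta_m}\le1/4$, we obtain on $\mathcal M_k$
\[
\norm{v_m}_{\Lambda_m}\le\tfrac14+N_m+e^{(x_{m+1}+1/M)/2}
\norm{v_{m+1}}_{\Lambda_{m+1}},
\]
where the last term is absent for $m=M$. By Definition~\ref{def:regular}(ii), the
product of all the multipliers is at most $e$. Unrolling the recursion and using
\eqref{eq:compare},
\[
\norm{v_m}_{\Sigma_m^+}\le\frac{2e}{\sqrt n}\sum_{j=1}^M\big(\tfrac14+N_j\big)
=:\hat\varepsilon_k .
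\]

\emph{Step III. Bounding the fourth moment.}
Given the paths of the epoch through stage $j$, the $\xi_{i,j}$ are independent and
$1$-sub-Gaussian. So $N_j^2$ is a sum of at most $d$ squares of $1$-sub-Gaussian
variables, each of which has fourth moment at most $16$. Minkowski's inequality gives
$(\E N_j^4)^{1/4}\le2\sqrt d$, and then
\[
(\E\hat\varepsilon_k^4)^{1/4}\le\frac{2eM}{\sqrt n}\big(\tfrac14+2\sqrt d\big)
\le13M\sqrt{d/n}=\varepsilon_k. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:step}]
Fix $m$ and the unit's trajectory up to $H_m$. Let $\omega_a$ be the path obtained
by appending arm $a$. If $a\in\cK_m(H_m)$, then all advantages on $\omega_a$ are at
least $-\Delta$. The matrix inverted in the definition of $\ell(\omega_a)$ is then
$\preceq\Sigma_m^+$. By the Cauchy--Schwarz inequality,
\[
|(\hat\beta_m-\beta_m)^\top\phi_m(H_m,a)|\le\varepsilon\,\ell(\omega_a).
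\]
Suppose the arm $A_m$ that is pulled has gap $g>0$, and let $a^*$ be an optimal arm.
Both are candidates, and $A_m$ has the larger estimate. Hence
$g\le\varepsilon\ell(\omega_{A_m})+\varepsilon\ell(\omega_{a^*})$. Moreover
$\Gamma_m(H_m,A_m)=-g$ and $0\le\Gamma_m(H_m,a^*)\le g$. So one of the two arms, say
$a$, satisfies $|\Gamma_m(H_m,a)|\le g\le2\varepsilon\ell(\omega_a)$. In all cases,
\[
g_m(H_m,A_m)\le\sum_{a\in[K]}2\varepsilon\ell(\omega_a)\,
\ind\{|\Gamma_m(H_m,a)|\le2\varepsilon\ell(\omega_a)\}.
\]
By \eqref{eq:density} and \eqref{eq:screen}, the law of $\omega_a$ is at most
$\nu_{m,a}$ as a measure. Taking expectations bounds the left side by
$F_m(\varepsilon)$, and summing over $m$ finishes the proof.
\end{proof}

\subsection{Proofs for Lower Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
Let $\tau=4\lfloor(\log T)/16\rfloor$. The context $X$ equals $-1$ with probability
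$1/2$, and otherwise has density proportional to $e^{-\tau x}$ on $[0,1]$. Let
$c_1,c_2$ be independent and uniform on $[0,1/4]$. Take
\[
\phi(x,1)=(1,0,0),\quad\phi(x,2)=(0,1,x),\qquad
Q(x,1)=c_1,\quad Q(x,2)=x-\tfrac12+c_2,
\]
with independent standard normal noise. After dividing features by $\sqrt2$ and
rewards by $2$, both assumptions hold with $\sigma=1/8$. We may take $\lambda=1/32$,
because $\operatorname{Var}X\ge1/4$ and $|X|\le1$. We work in the original units.

Condition on $c_1$. Arm $2$ is optimal exactly when $x\ge b:=\frac12+c_1-c_2$, and a
mistake costs $|x-b|$. The threshold $b$ is uniform on an interval of length $1/4$
inside $[1/4,3/4]$. Partition this interval into pieces $J=[b_0,b_0+1/\tau]$. Fix a
piece and put $p=e^{-\tau b_0}\ge T^{-1/4}$. The density of $X$ on $J$ is at least
$\tau p/6$, and $\pr(X\ge b_0-1/\tau)\le2p$.

Fix a power of two $n\in[\sqrt T,T/2]$, so that $np\ge T^{1/4}$. Let $S_n$ be the
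event that $\Reg_T\le\tau^2$ and the regret in rounds $n+1,\dots,2n$ is less than
$\tau/3000$. Put $h=1/(5\sqrt{np})$, which is at most $1/(2\tau)$ for large $T$. We
claim that
\begin{equation}\label{eq:twopoint}
\pr_b(S_n^c)+\pr_{b+h}(S_n^c)\ge1/2\qquad\text{whenever }b,\,b+h\in J,
\end{equation}
where in each term regret is measured for the true threshold.

By Chebyshev's inequality, the following two statements hold with probability
$1-o(1)$ as $T\to\infty$, uniformly in $J$, $n$ and $b$. At most $5np$ of the first
$2n$ contexts are at least $b_0-1/\tau$. At least $n\tau ph/20$ of the contexts in
rounds $n+1,\dots,2n$ fall in the window $[b+h/3,b+2h/3]$.

Let $\mathcal U$ be the event that arm $2$ is pulled at most $6np$ times in the first
$2n$ rounds. Let $\mathcal W$ be the event that it is pulled for at least half of the
window contexts in rounds $n+1,\dots,2n$. Each pull of arm $2$ below $b_0-1/\tau$
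costs at least $1/\tau$, so on $S_n$ there are at most $\tau^3\le np$ such pulls.
Mistakes on half of the window contexts cost at least
$(n\tau ph/40)(h/3)=\tau/3000$. In the window, arm $2$ is optimal under $b$ and arm
$1$ is optimal under $b+h$. Consequently
\[
\pr_b(S_n)\le\pr_b(\mathcal U\cap\mathcal W)+o(1),\qquad
\pr_{b+h}(S_n)\le1-\pr_{b+h}(\mathcal U\cap\mathcal W)+o(1).
\]
Realize the $i$-th reward from arm $2$ as the current context plus $Z_i$, with the
$Z_i$ i.i.d.\ normal of variance one. The event $\mathcal U\cap\mathcal W$ is
determined by $Z_1,\dots,Z_{\lfloor6np\rfloor}$ and by independent variables whose
law does not involve the threshold. Between the two thresholds, these have
Kullback--Leibler divergence at most $6nph^2/2=3/25$. By Pinsker's inequality the two
probabilities of $\mathcal U\cap\mathcal W$ differ by at most $1/4$. This proves
\eqref{eq:twopoint} for large $T$.

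The admissible values of $b$ in \eqref{eq:twopoint} fill at least half of $J$.
Integrating over them, and then over $J$ and $c_1$, gives $\pr(S_n^c)\ge1/8$. So with
probability at least $1/16$, the event $S_n$ fails for at least a $1/16$ fraction of
the values of $n$. There are at least $\frac12\log_2T-2$ such values, and their
blocks of rounds are disjoint. On this event, either $\Reg_T>\tau^2$ or
$\Reg_T\ge(\frac12\log_2T-2)\tau/48000$. Both bounds have order $\log^2T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:worst}]
We use the following case of the main lower bound of \citet{weisz2022}. There are
absolute constants $B,\epsilon_0>0$ with this property. Consider finite layered MDPs
with horizon $k^2$, $k$ actions, rewards in $[0,1]$, and an absorbing state with zero
reward. Suppose the optimal $Q$-function is linear in $k^4$ features of norm at most
one, with a coefficient vector of norm at most $B$. A planner is given all states and
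features and may query a simulator at any state-action pair. It is called at each
state of an episode and returns an action. If the resulting policy is
$\epsilon_0$-optimal in every such MDP, then in the worst case the planner makes
$2^{\Omega(k)}$ queries per call in expectation.

We turn a DTR bandit algorithm into such a planner. Suppose the planner is called at
a state $s$ that is not absorbing. Add to each stage a waiting state, with zero
reward and zero features, in which the arms have no effect. Append to all features an
indicator of the waiting state and the $K$ arm indicators, for a total dimension $d$.
By \citet{kiefer1960}, there is a distribution $D_m$ on the state-arm pairs of stage
$m$ whose second moment matrix $S_m$ has the span of that stage's features as its
range and satisfies $\phi^\top S_m^\dagger\phi\le d$ for each of them.

Each unit waits until it is released, and then follows the MDP. With probability
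$1/2$ it is released into $s$, at the stage of $s$. Otherwise a stage $m$ is chosen
uniformly, and the unit is released there into a state drawn from the state marginal
of $D_m$. If this is the waiting state, it waits until the end. The release time is
hidden, so each stage has a single waiting state, and its value is fitted by the
waiting indicator. Thus the optimal $Q$-functions remain linear and lie in $[0,B]$.

Replace each feature $\phi$ of stage $m$ by $(S_m^\dagger)^{1/2}\phi/\sqrt d$. The new
features have norm at most one, and the coefficients have norm at most $B\sqrt d$.
Uniform randomization visits each pair with at least $1/(2MK)$ times its probability
under $D_m$. So the nonzero eigenvalues of $G_m$ are at least
$1/(2MKd)\ge1/(4k^7)$. After dividing rewards by $(1+B)\sqrt d$,
Assumption~\ref{as:linear} holds.

Suppose an algorithm has $R_T\le\eta T$ on all instances built in this way. The
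planner draws $t$ uniformly from $[T]$ and simulates the algorithm on $t-1$ units,
using at most $MT$ queries. It then presents a unit released into $s$ and returns the
arm pulled there. Such a unit has probability $1/2$ in the real process. So the
returned arm has expected gap at most $2\eta(1+B)\sqrt d$ in the original units.
Summing over the $M$ calls of an episode, the planner is $\epsilon_0$-optimal if
$2\eta M(1+B)\sqrt d\le\epsilon_0$. This holds for $\eta=c_0/k^4$ with $c_0$ small.
It follows that $MT\ge2^{\Omega(k)}$, which contradicts $T\le2^{c_0k}$ when $c_0$ is
small and $k$ is large.
\end{proof}

\end{document}
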